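\documentclass[11pt, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of Hegselmann-Krause convergence on the circle]
{A short proof that the Hegselmann-Krause dynamics converge on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the theorem of Hegarty, Martinsson and Wedin that the Hegselmann-Krause dynamics with confidence radius $1$ converge on every circle of perimeter greater than $2$. The proof uses no matrices, no ordering of the agents and no analysis of the influence graph, and it applies equally to Euclidean flat tori whose nonzero periods all have length greater than $2$.
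\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, or HK-model, each of $n$ agents holds an opinion. At every time step, all agents simultaneously adopt the average of the opinions lying within distance $1$ of their own. When opinions are points of Euclidean space, all motion stops after finitely many steps, see for example \cite{BBCN}. When they are points of a circle, the agents may keep moving forever \cite[Remark 2.4]{HMW}, and the question is whether each of them approaches a limit.

To be precise, let $\mathcal{C}_p = \mathbb{R}/p\mathbb{Z}$ with $p > 2$. This is a compact abelian group, with the metric $\delta(a, b) = \min\{|s| : s \in \mathbb{R},\ b = a + s\}$. The state at time $t$ is a \emph{configuration} $\bm{x}_t = (x_t(1), \dots, x_t(n)) \in (\mathcal{C}_p)^n$. Agents $i$ and $j$ are \emph{neighbours} at time $t$, written $i \sim_t j$, if $\delta(x_t(i), x_t(j)) \leq 1$. This relation, the \emph{influence graph}, is symmetric and reflexive. We put $\mathcal{N}_t(i) = \{j : i \sim_t j\}$. Since $p > 2$, whenever $i \sim_t j$ there is a unique real number $r_t(i, j) \in [-1, 1]$ such that $x_t(j) = x_t(i) + r_t(i, j)$. It satisfies $r_t(j,i) = -r_t(i,j)$ and $|r_t(i,j)| = \delta(x_t(i), x_t(j))$. The \emph{HK-update rule} is
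\begin{equation}\label{eq:update}
x_{t+1}(i) = x_t(i) + \Delta_t(i), \qquad \text{where} \quad \Delta_t(i) = \frac{1}{|\mathcal{N}_t(i)|} \sum_{j \in \mathcal{N}_t(i)} r_t(i, j).
\end{equation}

\begin{definition}\label{defi:converge}
The distance between two configurations is $d(\bm{x}, \bm{z}) = \max_i \delta(x(i), z(i))$. A sequence $(\bm{x}_t)$ \emph{converges} if $d(\bm{x}_t, \bm{z}) \to 0$ for some configuration $\bm{z}$. This is the same as convergence in the product topology.
\end{definition}

The convergence problem was raised by Blondel, Hendrickx and Tsitsiklis \cite{BHT} and solved by Hegarty, Martinsson and Wedin \cite{HMW}. The purpose of this note is to give a simpler proof of their theorem.

\begin{theorem}\label{thm:converge}
Let $n \geq 1$ and $p > 2$. Whatever the initial configuration $\bm{x}_0 \in (\mathcal{C}_p)^n$, the sequence $(\bm{x}_t)$ given by \eqref{eq:update} converges.
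\end{theorem}

We know of two earlier proofs, the original one and that of Charron-Bost, F\"ugger and Nowak \cite{CFN}. Both have three stages. The first shows that the steps $\Delta_t(i)$ are square-summable, by means of the \emph{energy}
\begin{equation}\label{eq:energy}
E(\bm{x}) = \sum_{i=1}^{n} \sum_{j=1}^{n} \min\left\{1, \, \delta(x(i), x(j))^2\right\}.
\end{equation}
The second and most delicate stage shows that the influence graph is eventually constant. It uses the cyclic order of the agents to track neighbours gained and lost on either side. The third treats the resulting linear system, using the Jordan normal form or the theory of stochastic matrices. In \cite{HMW} the linear system describes the gaps between consecutive agents, and \cite[Section 6]{CFN} shortens this stage by working with the steps instead.

Our proof keeps the first stage and dispenses with the other two. The idea is that a subsequential limit $\bm{z}$ has only finitely many averages, taken over all subsets of the agents. When the configuration is close to $\bm{z}$, agent $i$ must land equally close to one of these averages, whoever its neighbours are. If its step is short, the only average within reach is $z(i)$ itself, so the configuration cannot escape.

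The energy inequality is not new. It is Proposition 2.1 of \cite{HMW}, and the direct calculation by which we prove it is familiar from the Euclidean setting, compare \cite{RMF, BHT, BBCN}. Trapping a sequence near a subsequential limit is also an established technique for iterations that switch among finitely many maps of a vector space with a common fixed point. See Elsner, Koltracht and Neumann \cite{EKN}, or the proof of Theorem 4.1 in Dao and Tam \cite{DT}. Our contribution is the observation that the finite set of averages provides such a trap for the HK-model. No result from the literature is assumed in the proof.

Theorem \ref{thm:converge} is proved in Section \ref{sect:pfconverge}. In Section \ref{sect:tori} we check that the same proof works on flat tori of any dimension, with the Euclidean metric and all nonzero periods longer than $2$. Section \ref{sect:open} lists two questions that the method leaves unanswered.

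\section{Proof of Theorem \ref{thm:converge}}\label{sect:pfconverge}

We begin with the energy inequality.

\begin{proposition}\label{prop:energy}
If $(\bm{x}_t)$ satisfies \eqref{eq:update}, then $E(\bm{x}_t) - E(\bm{x}_{t+1}) \geq 4 \sum_{i} \Delta_t(i)^2$ for every $t$. In particular, $d(\bm{x}_t, \bm{x}_{t+1}) \to 0$.
\end{proposition}

\begin{proof}
Fix $t$ and abbreviate $r_{ij} = r_t(i, j)$ and $\Delta_i = \Delta_t(i)$. Sums over $i \sim j$ run over ordered pairs of neighbours at time $t$, including those with $i = j$. By \eqref{eq:update},
\begin{equation}\label{eq:cross}
\sum_{i \sim j} r_{ij} \Delta_i = \sum_{i \sim j} \Delta_i^2 \qquad \text{and, on exchanging $i$ and $j$,} \qquad -\sum_{i \sim j} r_{ij} \Delta_j = \sum_{i \sim j} \Delta_j^2.
\end{equation}
A pair of non-neighbours contributes $1$ to $E(\bm{x}_t)$ and at most $1$ to $E(\bm{x}_{t+1})$. A pair of neighbours contributes $r_{ij}^2$ to $E(\bm{x}_t)$ and at most $(r_{ij} + \Delta_j - \Delta_i)^2$ to $E(\bm{x}_{t+1})$. Hence, using \eqref{eq:cross},
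\begin{align*}
E(\bm{x}_t) - E(\bm{x}_{t+1})
&\geq \sum_{i \sim j} \left[ 2 r_{ij} (\Delta_i - \Delta_j) - (\Delta_i - \Delta_j)^2 \right] \\
&= \sum_{i \sim j} \left[ 2\Delta_i^2 + 2\Delta_j^2 - (\Delta_i - \Delta_j)^2 \right]
= \sum_{i \sim j} (\Delta_i + \Delta_j)^2 \geq 4 \sum_{i} \Delta_i^2,
\end{align*}
where the last step keeps only the terms with $i = j$. As $E \geq 0$, the drops in energy tend to zero, and therefore so do the steps.
\end{proof}

Call a point $a \in \mathcal{C}_p$ a \emph{mean} of a configuration $\bm{x}$ if, for some nonempty $N \subseteq \{1, \dots, n\}$,
\begin{equation}\label{eq:mean}
|N| \, a = \sum_{j \in N} x(j) \qquad \text{in the group } \mathcal{C}_p.
\end{equation}

\begin{proposition}\label{prop:means}
Means have the following properties.
\begin{enumerate}[(i)]
\item A configuration $\bm{z}$ has finitely many means, and every $z(i)$ is one of them.
\item If $d(\bm{x}, \bm{z}) \leq \varepsilon$, then every mean of $\bm{x}$ is within $\varepsilon$ of a mean of $\bm{z}$.
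\item If $(\bm{x}_t)$ satisfies \eqref{eq:update}, then every $x_{t+1}(i)$ is a mean of $\bm{x}_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For each $N$, equation \eqref{eq:mean} has exactly $|N|$ solutions. The set $N = \{i\}$ gives $z(i)$.

(ii) Write $z(j) = x(j) + u_j$ with real $u_j \in [-\varepsilon, \varepsilon]$. If $a$ satisfies \eqref{eq:mean}, then $a + \frac{1}{|N|} \sum_{j \in N} u_j$ satisfies the same equation for $\bm{z}$.

(iii) With $N = \mathcal{N}_t(i)$, we have $|N| \, x_{t+1}(i) = \sum_{j \in N} \left( x_t(i) + r_t(i, j) \right) = \sum_{j \in N} x_t(j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converge}]
By compactness, some subsequence of $(\bm{x}_t)$ converges to a configuration $\bm{z}$. By Proposition \ref{prop:means}(i), for every sufficiently small $\varepsilon > 0$, distinct means of $\bm{z}$ are more than $3\varepsilon$ apart. Fix such an $\varepsilon$. By Proposition \ref{prop:energy}, we can choose $T$ so far along the subsequence that
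\[
d(\bm{x}_T, \bm{z}) \leq \varepsilon \qquad \text{and} \qquad d(\bm{x}_t, \bm{x}_{t+1}) \leq \varepsilon \quad \text{for all } t \geq T.
\]

Suppose that $d(\bm{x}_t, \bm{z}) \leq \varepsilon$ for some $t \geq T$, and let $i$ be any agent. By Proposition \ref{prop:means}(ii) and (iii), the point $x_{t+1}(i)$ is within $\varepsilon$ of some mean $a$ of $\bm{z}$. By the triangle inequality, it is also within $2\varepsilon$ of $z(i)$. Thus $a$ and $z(i)$ are means of $\bm{z}$ at distance at most $3\varepsilon$, which forces $a = z(i)$. Hence $d(\bm{x}_{t+1}, \bm{z}) \leq \varepsilon$.

By induction, $d(\bm{x}_t, \bm{z}) \leq \varepsilon$ for all $t \geq T$. Since $\varepsilon$ can be arbitrarily small, $\bm{x}_t \to \bm{z}$.
\end{proof}

\begin{rem}\label{rem:graph}
The earlier proofs also show that the influence graph is eventually constant and that the convergence is exponential. We needed neither fact, but both can now be deduced from the theorem. Write $x_t(i) = z(i) + u_t(i)$ with real $u_t(i) \to 0$, and take $t$ sufficiently large throughout. Then $\Delta_t(i) = u_{t+1}(i) - u_t(i)$, and $i, j$ can be neighbours only if $z(j) = z(i) + \rho_{ij}$ with $\rho_{ij} \in [-1, 1]$. For such a pair, the signed distance from $x_t(i)$ to $x_t(j)$ is $\rho_{ij} + u_t(j) - u_t(i)$. So \eqref{eq:update} becomes
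\begin{equation}\label{eq:local}
|\mathcal{N}_t(i)| \, u_{t+1}(i) = S_t(i) + \sum_{j \in \mathcal{N}_t(i)} u_t(j), \qquad \text{where} \quad S_t(i) = \sum_{j \in \mathcal{N}_t(i)} \rho_{ij}.
\end{equation}
Thus $S_t(i)$ tends to zero. As it takes finitely many values, it is eventually zero.

Suppose the graph changes between times $t$ and $t+1$. In the spirit of \cite[Proposition 2.2]{HMW}, choose $i$ to maximise $\Delta_t(i)$ among the agents whose neighbourhoods change. If $i$ gains or loses the neighbour $j$, then $\rho_{ij} = \pm 1$, and the signed distance from $i$ to $j$ changes by $\Delta_t(j) - \Delta_t(i) \leq 0$. So $\rho_{ij} = 1$ for each neighbour gained and $\rho_{ij} = -1$ for each neighbour lost. This gives $S_{t+1}(i) > S_t(i)$, a contradiction. Hence the graph is eventually constant, and \eqref{eq:local} then reads $\bm{u}_{t+1} = P \bm{u}_t$ for a fixed matrix $P$. As in \cite{HMW, CFN}, the Jordan normal form shows that an orbit of $P$ which tends to zero does so exponentially.

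This argument does not recover the bound $O(n^4)$ of \cite{HMW} on the number of changes in the graph.
\end{rem}

\section{Convergence on flat tori}\label{sect:tori}

In \cite[Section 4]{HMW} it is asked whether convergence can be proved in more general spaces, and in particular on higher-dimensional tori. Since our proof of Theorem \ref{thm:converge} does not use the cyclic order, it covers the following case, for which we know of no earlier proof.

Let $\Lambda \subset \mathbb{R}^k$ be a lattice of full rank whose nonzero vectors all have Euclidean length greater than $2$. Give the torus $\mathbb{R}^k/\Lambda$ the metric $\delta(a, b) = \min\{\|s\|_2 : s \in \mathbb{R}^k,\ b = a + s\}$. If $\delta(x_t(i), x_t(j)) \leq 1$, then there is a unique vector $r_t(i, j) \in \mathbb{R}^k$ of length at most $1$ with $x_t(j) = x_t(i) + r_t(i, j)$. So the rule \eqref{eq:update} and Definition \ref{defi:converge} make sense as they stand.

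\begin{theorem}\label{thm:tori}
Let $n, k \geq 1$, and let $\Lambda \subset \mathbb{R}^k$ be a full-rank lattice with no nonzero vector of Euclidean length at most $2$. For every $\bm{x}_0 \in (\mathbb{R}^k/\Lambda)^n$, the sequence $(\bm{x}_t)$ given by \eqref{eq:update}, with the Euclidean metric, converges.
\end{theorem}

\begin{proof}
In Proposition \ref{prop:energy} and its proof, read products of displacements as inner products and their squares as squared Euclidean norms. In the proof of Proposition \ref{prop:means}, equation \eqref{eq:mean} now has $|N|^k$ solutions, and the $u_j$ are vectors of length at most $\varepsilon$, as is their average. Both propositions therefore hold on the torus. Since the torus is compact, the proof of Theorem \ref{thm:converge} applies word for word.
\end{proof}

\section{Open Problems}\label{sect:open}

The argument in Remark \ref{rem:graph} is one-dimensional. In the setting of Theorem \ref{thm:tori} with $k \geq 2$, we do not know whether the influence graph must eventually be constant, nor whether its number of changes can be bounded by a polynomial in $n$.

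One may also define neighbours on a torus by another norm, such as the $L^\infty$-norm discussed in \cite{HMW}. Proposition \ref{prop:means} and the trapping argument do not depend on how the neighbours are selected, so a trajectory still converges if and only if its steps tend to zero. The proof of Proposition \ref{prop:energy}, however, relies on the Euclidean norm. Must the steps tend to zero for other norms as well?

\end{document}
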